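\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}{\textit{Proof}: }
\newcommand{\done}{\hfill$\blacksquare$}

\title{\LARGE \bf Consensus with Secret Scalar Weights Needs at Least $d(d+1)/2$ Nodes to Hide $d$-Dimensional States from a Common Neighbor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Secret random coupling weights let a network compute an exact average without exchanging states in the clear. Ruan, Gao, and Wang showed that one legitimate neighbor then suffices to protect a scalar state. We determine how far this guarantee extends to states in $\R^d$, $d\ge2$, when each link keeps a single weight. We assume exact arithmetic and generic states and weights. Suppose that a curious node is adjacent to all other nodes and that only the first iteration is encrypted. With at most $d(d+1)/2$ legitimate nodes, it narrows every initial state down to finitely many candidates, whatever the topology. With one more node, a complete network confines its knowledge of each state to a line. If every iteration is encrypted, the impossibility still holds for fewer than $d(d+1)/2$ legitimate nodes, and this bound is sharp for attacks that use finitely many iterations and the consensus value. In both settings a tree of legitimate nodes is exposed whatever its size, so no number of legitimate neighbors guarantees privacy. In the first setting, with later traffic readable, we also find the exact threshold for every coalition when the legitimate subgraph is rigid. For $d=2$ we classify all topologies in which no legitimate node has two curious neighbors.
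\end{abstract}

\section{Introduction}
Average consensus is a basic step in distributed estimation, coordination, and learning. The quantities being averaged are often confidential. They are also usually vectors, such as positions, sensor readings, or model parameters.

Several mechanisms protect initial states while keeping the average exact. One family adds masks that cancel over time or over the network \cite{Mo,Gupta}. Ruan, Gao, and Wang \cite{RGW} instead place the secret in the dynamics. Each coupling weight is a product of two private random factors, and homomorphic encryption lets a node learn a weighted state difference without learning the weight. They prove that a curious node cannot bound a neighbor's initial state if that neighbor has one legitimate neighbor, even when the curious node is adjacent to both \cite[Theorem~3]{RGW}. They also observe that only the first iteration needs encryption \cite[Remark~3]{RGW}. Their states are taken to be scalar for simplicity.

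There are two ways to pass to vectors. The first gives each link more secret parameters, through independent weights for the coordinates \cite[Remark~5]{Wang} or through matrix weights and auxiliary states \cite{Pan}. One legitimate neighbor is then still enough. The second leaves the protocol unchanged, with one weight per link. This is attractive because coordinates packed into one ciphertext can be weighted by a single exponentiation. Scalar weights are applied to vector states in the optimization method of \cite{Zhang}, where privacy of the states is argued by counting equations and unknowns on one link. A single link reveals the direction of a state difference and hides its length. The question is whether the length stays hidden when information from several links is combined. The reconstruction attacks we know of do not settle this: \cite{Mrini} uses a known gossip matrix, and \cite{Yu} applies lattice methods for hidden subset sums to neighborhood aggregates.

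In this paper, we answer the question for the consensus protocol of \cite{RGW}. The starting point is that scalar coupling acts like a system of central forces, which has zero total torque as well as zero total force. This gives the adversary $\binom{d+1}{2}$ linear equations in which no weight appears. The equilibrium equations, their expression through bivectors, and their relation to rigidity are classical \cite{CW,Whiteley}. Our task is to find their rank on the unknown lengths. This rank is not automatically full: the known lines all pass through one point when there is one curious node, and a sparse topology ties the updated states to those lines.

The main contributions, all for generic data and $d\ge2$, are as follows. In 1)--3), only the first iteration is encrypted and the adversary reads the later traffic.
1) If each node of a legitimate component has a curious neighbor, and the component has at most $\binom{d+1}{2}$ nodes, then all its states are determined up to finitely many candidates. This holds for every topology, only nodes of the $d$-core need to be counted, and the bound is sharp.
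2) For a rigid component in which $q\le d$ nodes have no curious neighbor, the nodes with exactly one curious neighbor are protected if and only if there are more than $\binom{d+1-q}{2}$ of them. Otherwise one linear system recovers their states.
3) Let $d=2$, and suppose that no node of the component has two curious neighbors. Then all states in the component are exposed if $q$ plus its number of independent cycles is at most one, and none is exposed otherwise.
4) Against one curious node adjacent to all others, encrypting every iteration lowers the bound in 1) by exactly one, for attacks that use finitely many iterations and the consensus value.
To our knowledge these thresholds are new. They show that rigidity is neither sufficient nor necessary for avoiding exposure.

Sec.~\ref{sec:bg} gives the model and the tools. Sec.~\ref{sec:attack} presents the linear attack, and Sec.~\ref{sec:rank} computes its rank. Sec.~\ref{sec:priv} proves 1)--3), and Sec.~\ref{sec:enc} proves 4). An example is given in Sec.~\ref{sec:ex}, and Sec.~\ref{sec:concl} concludes.

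\section{Background}\label{sec:bg}

\subsection{Confidential Interaction with Vector States}
Each node $i$ of a connected undirected graph $G$ holds a state $x_i[k]\in\R^d$, where $d\ge 2$. At iteration $k$ it draws a private scalar factor $a^{(k)}_{i\to j}$ for each neighbor $j$. The encrypted exchange of \cite{RGW} delivers to $j$ the \emph{reply}
\begin{equation}\label{eq:reply}
r_{ij}[k]=a^{(k)}_{i\to j}\,(x_i[k]-x_j[k]).
\end{equation}
With step size $\varepsilon$ and $w_{ij}[k]=\varepsilon a^{(k)}_{i\to j}a^{(k)}_{j\to i}$, the update is
\begin{equation}\label{eq:update}
x_i[k+1]=x_i[k]+\sum_{j\in N_i}w_{ij}[k]\,(x_j[k]-x_i[k]),
\end{equation}
where $N_i$ is the neighbor set of $i$. The factors may be any real numbers at $k=0$. Afterwards they lie in an interval $[\underline a,\bar a]$ that ensures convergence. As in the privacy analysis of \cite{RGW}, arithmetic is exact, and a ciphertext tells nothing to a node without the key.

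We assume throughout that the true initial states and factors are \emph{generic}. This means that their coordinates are algebraically independent over $\mathbb Q(\varepsilon)$ and that no factor is an endpoint of its interval. The assumption holds with probability one if every finite set of these numbers has a joint density. Correlated and non-stationary factors are therefore covered.

\subsection{Adversary and Privacy}
A coalition $C$ of honest-but-curious nodes knows $G$ and pools its information. The other nodes are \emph{legitimate}. A single curious node is called Eve. We consider two models.
\begin{itemize}
\item In the \emph{fully encrypted model}, the coalition sees its own states and factors, the replies sent to it, and the consensus value.
\item In the \emph{initially encrypted model}, only iteration $0$ is encrypted, and the coalition also reads all later messages. In particular it sees every $x_i[1]$. No wiretap is needed for this if each legitimate node has a curious neighbor.
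\end{itemize}

\begin{definition}
A \emph{candidate} for node $i$ is its initial state in some execution, generic or not, that gives the coalition the same view as the true one. The node is \emph{exposed} if it has finitely many candidates. It is \emph{protected} if all but finitely many points of some line are candidates.
\end{definition}

The state of an exposed node can be bounded, so it has no privacy in the sense of \cite[Definition~1]{RGW}. By (\ref{eq:reply}), the candidates for a neighbor of the coalition always lie on one line, so protection is essentially the best possible outcome for such a node.

\subsection{Bivectors and Rigidity}
Let $H=(V,E)$ be a graph with $h$ nodes. For $\omega\in\R^E$ and vectors $f=(f_i)_{i\in V}$, put
\[
(L_\omega f)_i=\sum_{j:\,ij\in E}\omega_{ij}(f_i-f_j).
\]
For $s\in\R^V$, write $sf=(s_if_i)_{i\in V}$. We identify $u\wedge v$ with $uv^T-vu^T$, so that $\Lambda^2\R^n$ is the space of skew-symmetric matrices, of dimension $\binom n2$. Grouping terms by edges gives
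\begin{align}
\sum_i (L_\omega f)_i\wedge g_i&=\sum_i f_i\wedge(L_\omega g)_i,\label{eq:sym}\\
-\sum_i s_if_i\wedge(L_\omega f)_i&=\sum_{ij\in E}\omega_{ij}(s_i-s_j)\,f_i\wedge f_j.\label{eq:edge}
\end{align}
We regard $\R^d$ as the span of the first $d$ standard basis vectors of $\R^{d+1}$, and put $\hat u=u+\mathbf e_{d+1}$. Note that $\hat u\wedge\R^d=\hat u\wedge\R^{d+1}$.

For $x\in(\R^d)^V$, let $\mathcal R(x)=\{L_\omega x:\omega\in\R^E\}$. This is the row space of the rigidity matrix. By (\ref{eq:edge}) with constant $s$,
\begin{equation}\label{eq:equil}
\mathcal R(x)\subseteq\Big\{f\in(\R^d)^V:\ \sum_i\hat x_i\wedge f_i=0\Big\}.
\end{equation}
If the $\hat x_i$ span $\R^{d+1}$, the right side has dimension $dh-\binom{d+1}2$. We call $H$ \emph{rigid} if $h\ge d+1$ and (\ref{eq:equil}) is an equality for generic $x$. Complete graphs on at least $d+1$ nodes are rigid, and rigid graphs have minimum degree at least $d$ \cite{Whiteley}.

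The \emph{$d$-core} of $H$ is the possibly empty subgraph left after repeatedly deleting nodes of degree less than $d$.

\subsection{Algebraic Tools}
A matrix whose entries are polynomials over $\mathbb Q(\varepsilon)$ has its largest rank at generic parameters. We may therefore bound its generic rank from below at any convenient parameter value, including values that the protocol does not allow. The following standard fact turns ranks into statements about candidates.

\begin{lemma}\label{lem:jac}
Let $\Phi$ and $f$ be polynomial maps over $\mathbb Q(\varepsilon)$, and let $\theta$ be generic. If $Df(\theta)$ vanishes on $\ker D\Phi(\theta)$, then $f$ takes finitely many values on the fiber $\Phi^{-1}(\Phi(\theta))$. Otherwise it takes infinitely many values on every neighborhood of $\theta$ in the fiber.
\end{lemma}

\pf In characteristic zero, the transcendence degree of a family of polynomials equals the generic rank of its Jacobian \cite{ER}. In the first case, each coordinate $g$ of $f$ therefore satisfies a polynomial identity $\sum_{l\le m}c_l(\Phi)g^l\equiv0$ with $c_m(\Phi)\not\equiv0$. Since $c_m(\Phi(\theta))\ne0$, the values of $g$ on the fiber are roots of one nonzero polynomial. For the second case, $D\Phi$ has constant rank near $\theta$. So the fiber is locally a manifold with tangent space $\ker D\Phi(\theta)$, and it contains a curve on which $f$ is not constant.\done

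We also use the matroid intersection theorem \cite{Edmonds}: two matroids on $E$ with rank functions $\rho$ and $\gamma$ have a common independent set of size $\min_{F\subseteq E}\{\rho(F)+\gamma(E\setminus F)\}$.

\section{A Linear Inference Attack}\label{sec:attack}
Secs.~\ref{sec:attack}--\ref{sec:priv} concern the initially encrypted model. Fix a component $H=(V,E)$ of $G-C$, and drop the index $k=0$. Split $V$ into sets $V_0$, $V_1$, $V_2$ of nodes with no, exactly one, and at least two curious neighbors. Put
\[
q=|V_0|,\qquad p=|V_1|,\qquad n=\max\{d-q,0\}.
\]
For $i\in V_1$ with curious neighbor $e$, let $z_i=x_i-x_e$. The reply places $x_i$ on the known line $x_e+\R z_i$. A node of $V_2$ lies on two distinct known lines, so its state is known at once. Hence any initial state consistent with the replies has the form $x+\xi$ with $\xi\in U=\bigoplus_iU_i$, where
\[
U_i=\R^d\ \ (i\in V_0),\quad U_i=\R z_i\ \ (i\in V_1),\quad U_i=0\ \ (i\in V_2).
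\]

The coalition can remove its own contribution to the first update by computing $y_i=x_i[1]+\varepsilon\sum_{e\in C\cap N_i}a_{e\to i}r_{ie}$. Then
\begin{equation}\label{eq:y}
y=x-L_wx.
\end{equation}
Everything after iteration $0$ is a function of $x[1]$ and the later factors. So $x'$ is consistent with the view if and only if some choice of initial factors in $V$ reproduces
\[
\Phi=\big((x_e)_{e\in C},\ (r_{ie})_{i\in V,\,e\in C\cap N_i},\ y\big).
\]

By (\ref{eq:equil}) and (\ref{eq:y}), every consistent $x'$ satisfies
\begin{equation}\label{eq:law}
\sum_{i\in V}\hat x'_i\wedge\hat y_i=0.
\end{equation}
In coordinates, (\ref{eq:law}) says that $\sum_ix'_i=\sum_iy_i$ and $\sum_ix'_i\wedge y_i=0$. The second condition is empty for scalar states. Both are linear in $x'$, because $y$ is known.

The attack is to solve (\ref{eq:law}) on the known affine space $x+U$. The solution set is $x+\ker\Theta$, where
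\[
\Theta:U\to\Lambda^2\R^{d+1},\qquad \Theta(\xi)=\sum_i\xi_i\wedge\hat y_i.
\]
The uncertainty that the attack leaves about $V_1$ is
\[
\mathcal S=\{s\in\R^{V_1}:\ \text{some }\xi\in\ker\Theta\text{ has }\xi_i=s_iz_i\text{ on }V_1\}.
\]

The view may contain more information than (\ref{eq:law}). Differentiating $\Phi$, and writing $\omega$ for the variation of $w$, shows that the variations $(\xi,\omega)$ arising from $\ker D\Phi$ form the kernel of
\begin{equation}\label{eq:Psi}
\begin{gathered}
\Psi:U\oplus\R^E\to(\R^d)^V,\\
\Psi(\xi,\omega)=\xi-L_w\xi-L_\omega x.
\end{gathered}
\end{equation}
By Lemma~\ref{lem:jac}, node $i$ is exposed if and only if $\xi_i=0$ on $\ker\Psi$.

\section{Theoretical Analysis of the Attack}\label{sec:rank}
In this section we compute $\dim\mathcal S$. In view of (\ref{eq:edge}), we look for a large forest whose bivectors $x_i\wedge x_j$ are linearly independent. The matroid of such bivectors is studied in \cite{BDGGZ}. We need only the following elementary property of it.

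\begin{lemma}\label{lem:sat}
Let $n\ge2$, let $(x_i)_{i\in V}$ be generic in $\R^n$, and let $W$ be a proper subspace of $\Lambda^2\R^n$. Put
\[
Y=\{i: x_i\wedge\R^n\subseteq W\},\qquad W_Y=\sum_{i\in Y}x_i\wedge\R^n.
\]
Then $|Y|\le n-2$. If a forest on $V\setminus Y$ has all its bivectors in $W$, then they are linearly independent modulo $W_Y$.
\end{lemma}

\pf For $t\le n$ independent vectors $x_i$, the sum of the spaces $x_i\wedge\R^n$ has dimension $\binom n2-\binom{n-t}2$. This is the full dimension when $t=n-1$, so $|Y|\le n-2$.

Suppose that the second claim fails. Take a minimal dependent set of edges of the forest, and a leaf $l$ of this set with neighbor $j$. Then $x_j\wedge x_l$ lies in the space $W'\subseteq W$ spanned by $W_Y$ and the bivectors of the other edges of the set. The subspace $\{u:x_j\wedge u\in W'\}$ is defined over the field generated by the coordinates of the nodes other than $l$. It contains the generic vector $x_l$, so it is all of $\R^n$. Hence $j\in Y$, a contradiction.\done

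\begin{lemma}\label{lem:forest}
Let $n\ge1$, and let $J$ be a graph on $V_1\cup V_2$ in which each of the $p$ nodes of $V_1$ has degree at least $n-1$. Let the $x_i$ be generic in $\R^n$. Then $J$ contains a forest $T$ with
\[
|T|\ge\min\left\{\tbinom n2,\ p-n\right\}
\]
edges, such that its bivectors are linearly independent and no component contains two nodes of $V_2$.
\end{lemma}

\pf For $n=1$ take $T=\emptyset$. Let $n\ge2$, and let $E_J$ be the edge set of $J$. For $F\subseteq E_J$, let $\rho(F)$ be the dimension of the span $W$ of the bivectors of $F$. Let $\gamma$ be the rank function of the graphic matroid of $J$ after $V_2$ is merged into one node. By matroid intersection, it suffices to prove the stated lower bound for $\rho(F)+\gamma(E_J\setminus F)$. We may assume $\rho(F)<\binom n2$.

Define $Y$ as in Lemma~\ref{lem:sat} and put $t=|Y|$. Write $F-Y$ for the set of edges of $F$ that avoid $Y$. Every $\gamma$-independent set is a forest, so Lemma~\ref{lem:sat} gives
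\[
\rho(F)\ge\tbinom n2-\tbinom{n-t}2+\gamma(F-Y).
\]
Since $\gamma$ is monotone and subadditive,
\begin{equation}\label{eq:inter}
\rho(F)+\gamma(E_J\setminus F)\ge\tbinom n2-\tbinom{n-t}2+\gamma(E_J-Y).
\end{equation}
Let $c$ be the number of components of $J-Y$ that avoid $V_2$. By the degree condition, each has at least $n-t$ nodes. If $c\ge(n-t)/2$, then
\[
\gamma(E_J-Y)\ge c(n-t-1)\ge\tbinom{n-t}2,
\]
and (\ref{eq:inter}) is at least $\binom n2$. Otherwise
\[
\gamma(E_J-Y)=|V_1\setminus Y|-c\ge p-t-c\ge p-n,
\]
and (\ref{eq:inter}) is at least $p-n$.\done

\begin{lemma}\label{lem:rank}
Suppose that each node of $V_1$ has at least $n-1$ neighbors in $V_1\cup V_2$. Then, whether or not $H$ is connected,
\begin{equation}\label{eq:dimS}
\dim\mathcal S=\max\left\{0,\ p-\tbinom{n+1}2\right\}.
\end{equation}
\end{lemma}

\pf Let $B$ be the span of the $\hat y_j$ with $j\in V_0$. Generically $\dim B=\min\{q,d+1\}$, as one sees at $w=0$. The coordinates of $\xi$ in $V_0$ contribute exactly $B\wedge\R^{d+1}$ to the image of $\Theta$. Hence $s\in\mathcal S$ if and only if
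\begin{equation}\label{eq:quot}
\sum_{i\in V_1}s_iz_i\wedge\hat y_i=0\quad\text{in }\Lambda^2(\R^{d+1}/B).
\end{equation}
This space has dimension $\binom{n+1}2$. That proves ``$\ge$'' in (\ref{eq:dimS}), and equality if $n=0$.

Let $n\ge1$. Whenever $\dim B=q$, we have
\[
\dim\mathcal S=p-\operatorname{rank}\Theta+\tbinom{d+1}2-\tbinom{n+1}2.
\]
So it suffices to prove ``$\le$'' at one parameter value with $\dim B=q$. Put all curious states at $0$, and put the states of $V_0$ at $\mathbf e_{n+1},\dots,\mathbf e_d$. Take the other states generic in $\R^n=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_n)$. Let $T$ be the forest of Lemma~\ref{lem:forest} in $H-V_0$, and set $w=1$ on $T$ and $w=0$ elsewhere.

Now $B$ has dimension $q$ and is complementary to $\R^n\oplus\R\mathbf e_{d+1}$. Extend $s$ by zero to $V_2$. By (\ref{eq:edge}), condition (\ref{eq:quot}) reads
\[
\Big(\sum_is_ix_i\Big)\wedge\mathbf e_{d+1}+\sum_{ij\in T}(s_i-s_j)\,x_i\wedge x_j=0.
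\]
The two terms must vanish separately. The second vanishes exactly when $s$ is constant on the components of $T$, with isolated nodes counted as components. There are $p-|T|$ components that avoid $V_2$, and their state sums are generic in $\R^n$. The first term therefore leaves dimension $\max\{0,p-|T|-n\}$. By the bound on $|T|$, this is at most the right side of (\ref{eq:dimS}).\done

\section{Analysis of Privacy}\label{sec:priv}

\subsection{A Sharp Threshold for Every Coalition}

\begin{theorem}\label{thm:threshold}
Consider the initially encrypted model with generic data and any coalition.
\begin{enumerate}
\item Suppose that each node of $V_1$ has at least $n-1$ neighbors in $V_1\cup V_2$, which is true whenever $H$ is rigid. If $p\le\binom{n+1}2$, the linear attack recovers the initial state of every node of $V_1\cup V_2$ uniquely.
\item If $H$ is rigid and $p>\binom{n+1}2$, every node of $V_1$ is protected.
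\end{enumerate}
\end{theorem}

\pf A rigid graph has minimum degree at least $d$, so each node has at least $n$ neighbors outside $V_0$. Part 1) is then the case $\mathcal S=0$ of Lemma~\ref{lem:rank}.

For part 2), let $A\in V_1$. Replacing $U_A$ by $0$ amounts to moving $A$ to $V_2$. By Lemma~\ref{lem:rank}, this lowers $\dim\mathcal S$ by one. So some $\xi\in\ker\Theta$ has $\xi_A=z_A$. Write $\xi_i=s_iz_i$ on $V_1$, and put $x'=x+\lambda\xi$. Consider three conditions: all $1+\lambda s_i$ are nonzero, the $\hat x'_i$ span $\R^{d+1}$, and $\dim\mathcal R(x')=dh-\binom{d+1}2$. Each is ensured by the nonvanishing of a polynomial in $\lambda$ that is nonzero at $\lambda=0$. So they hold for all but finitely many $\lambda$.

For such $\lambda$, the inclusion (\ref{eq:equil}) is an equality at $x'$. Moreover,
\[
\sum_i\hat x'_i\wedge(x'_i-y_i)=-\sum_i\hat x'_i\wedge\hat y_i=0.
\]
Hence $y=x'-L_{w'}x'$ for some real weights $w'$. Initial factors are unrestricted, so $w'$ is obtained by changing one factor on each edge of $H$. For $i\in V_1$, divide $a_{i\to e}$ by $1+\lambda s_i$. Then $\Phi$ is unchanged, and $x_A+\lambda z_A$ is a candidate.\done

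\begin{remark}
Part 2) also holds in the fully encrypted model, where the coalition sees less.
\end{remark}

\subsection{Arbitrary Topologies}
On a sparse graph such as a star, the linear attack can have low rank. The missing edges then give the coalition additional equations, and these make up for the loss.

\begin{theorem}\label{thm:all}
Consider the initially encrypted model with generic data, and suppose that every node of $H$ has a curious neighbor. If the $d$-core of $H$ contains at most $\binom{d+1}2$ nodes of $V_1$, then every node of $H$ is exposed.
\end{theorem}

\pf Let $H'$ be the $d$-core. Keep the states and the weights in $H'$ generic, and set the other weights of $H$ to zero. Let $(\xi,\omega)\in\ker\Psi$.

Consider the first node $v$ deleted in forming $H'$. Its equation is
\[
\xi_v=\sum_{j:\,vj\in E}\omega_{vj}(x_v-x_j),
\]
with at most $d-1$ terms. The vectors $x_v-x_j$, together with $z_v$ if $v\in V_1$, are linearly independent. So $\xi_v=0$ and every $\omega_{vj}=0$. Continuing in the order of deletion shows that $\xi$ and $\omega$ vanish outside $H'$.

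What remains is the equation $\xi-L_w\xi=L_\omega x$ on $H'$. Take the wedge product of its $i$th row with $\hat x_i$ and sum over $H'$. By (\ref{eq:sym}) and (\ref{eq:equil}), we get $\sum_i\xi_i\wedge\hat y_i=0$. Lemma~\ref{lem:rank}, applied to $H'$ with $n=d$, gives $\xi=0$.

Thus $\ker\Psi=\{(0,\omega):L_\omega x=0\}$ at these weights. This subspace lies in $\ker\Psi$ for all weights, and the kernel has its smallest dimension at generic weights. So $\xi=0$ on the generic kernel as well.\done

\begin{corollary}\label{cor:size}
In the initially encrypted model with generic data, let Eve be adjacent to all other nodes. The smallest size of a legitimate component that can contain an unexposed node is exactly $\binom{d+1}2+1$. In a complete component of that size, every node is protected.
\end{corollary}

\pf Combine Theorem~\ref{thm:all} with part 2) of Theorem~\ref{thm:threshold}.\done

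\begin{remark}
At $d=1$ the formula gives two nodes, Alice and Bob, in agreement with Theorems 3 and 4 of \cite{RGW}. It gives $4$ nodes for $d=2$, $7$ for $d=3$, and $5051$ for $d=100$. Theorem~\ref{thm:all} also covers components of unbounded size. The $d$-core is empty for trees when $d\ge2$, for square grids when $d\ge3$, and for planar graphs when $d\ge6$.
\end{remark}

\begin{remark}
Suppose that the coordinates are split into blocks, each with its own weights. Every block is then a separate instance of the protocol. In the setting of Corollary~\ref{cor:size}, a block of size $b\ge2$ with $\binom{b+1}2\ge h$ is exposed. So more than $d/\sqrt{2h}$ weights per link are needed if no block is to be exposed. On a tree all $d$ are needed, so the coordinatewise scheme of \cite[Remark~5]{Wang} cannot be economized in this way for the present protocol.
\end{remark}

\subsection{Classification for Two-Dimensional States}
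Let $\beta=|E|-h+1$ be the number of independent cycles of $H$. The hypothesis $V_2=\emptyset$ below always holds for a single curious node.

\begin{theorem}\label{thm:plane}
Consider the initially encrypted model with generic data, $d=2$, and $V_2=\emptyset$. If $q+\beta\le1$, every node of $H$ is exposed. If $q+\beta\ge2$, no node of $H$ is exposed.
\end{theorem}

\pf We prove two claims for all connected $H$.
\begin{itemize}
\item[(a)] If $q+\beta\ge1$, then $\Psi$ is onto.
\item[(b)] If $q+\beta\ge2$ and $A\in V$, then $\Psi$ stays onto when $U_A$ is reduced to $\R x_A$ (for $A\in V_0$) or to $0$ (for $A\in V_1$).
\end{itemize}
The domain of $\Psi$ has dimension $2h+q+\beta-1$. So (a) makes $\Psi$ injective when $q+\beta=1$. The case $q+\beta=0$ is covered by Theorem~\ref{thm:all}. When $q+\beta\ge2$, (a) and (b) show that reducing $U_A$ shrinks the kernel, so $A$ is not exposed.

Both claims are lower bounds on a rank. We may thus put all curious states at $0$, so that $x_i\in U_i$ for all $i$, and choose the weights freely. Let $\Psi_0$ denote the map at $w=0$. We use three observations.

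\emph{Attaching.} Adding edges of weight zero does not increase the codimension of the image. Neither does attaching a new node $v$ by edges of weight zero, provided that $U_v$ and the new edge directions span $\R^2$. One edge suffices if $x_v\in U_v$, and two edges always suffice. Starting from one node, we see that $\Psi_0$ is onto if $q\ge1$, and that its image has codimension at most one if $q=0$. In the latter case the image is exactly the kernel of $\phi(f)=\sum_i\det(x_i,f_i)$, since $\phi\circ\Psi_0=0$.

\emph{Cycles.} Each cycle supports an element $(sx,\omega)\in\ker\Psi_0$ with $s_v\ne0$ at all of its nodes. Indeed, a cycle of length $l$ gives $2l$ columns, one for each $s_v$ and each edge. They are supported on the cycle and lie in $\ker\phi$, so they are dependent. The equation at each node involves three pairwise independent vectors in $\R^2$. If one of the three coefficients vanished, all three would, and this would propagate around the cycle.

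\emph{Perturbing.} Let $q=0$, with $U_A$ possibly reduced. Suppose that $\Psi_0$ has image $\ker\phi$ and a kernel element $(sx,\omega)$ with $s\ne0$. Then $\Psi$ is generically onto. To see this, note that $\sum_is_ix_i=0$, so $s$ is not constant and $s_i\ne s_j$ on some edge $ij$. Give that edge weight $\tau$. Then
\[
\phi(\Psi(s'x,\omega'))=\tau(s'_j-s'_i)\det(x_i,x_j)
\]
for all $(s',\omega')$. Use $\phi$ as one coordinate of the target, and divide that row by $\tau$. The resulting matrix has full row rank at $\tau=0$, and hence for small $\tau\ne0$.

These observations prove (a). Claim (b) for $A\in V_0$ follows from (a) by moving $A$ to $V_1$. For $A\in V_1$, we use induction on $h$.

Suppose first that $A$ lies on a cycle. Then its column in $\Psi_0$ is a combination of the other columns, so removing it preserves the image. This settles the case $q\ge1$. If $q=0$, then $\beta\ge2$, and $H$ has two cycles with different node sets. (If two distinct cycles have the same nodes, a chord gives a shorter cycle.) Their vectors $s$ are linearly independent, so some nonzero combination has $s_A=0$. The perturbing step now applies.

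Suppose next that all edges at $A$ are bridges. Then the values of $q+\beta$ for the components of $H-A$ add up to its value for $H$. If two components have positive values, apply (a) to both, attach $A$ by two edges, and attach the remaining nodes one at a time.

Otherwise one component $H_1$ has value at least $2$. Let $i$ be the neighbor of $A$ in $H_1$. By induction, the map $\Psi_1$ of $H_1$ is onto and has a kernel element with $\xi_i\ne0$. Choose $x_A$ so that $x_i-x_A$ is not parallel to this $\xi_i$. Consider the map of $H_1$ together with $A$. Give the edge $iA$ weight $\tau$, substitute $\omega_{iA}=\tau\sigma$, and divide the two rows of $A$ by $\tau$. At $\tau=0$ the resulting map is
\[
(\xi,\omega,\sigma)\mapsto\big(\Psi_1(\xi,\omega),\ \xi_i+\sigma(x_i-x_A)\big).
\]
It is onto, and so it stays onto for small $\tau\neq0$. Attaching the remaining nodes completes the proof.\done

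\begin{remark}
A triangle adjacent to Eve at all three nodes is rigid and exposed. Two triangles joined by a path are not rigid, yet none of their nodes is exposed to a single Eve. Rigidity is thus neither sufficient nor necessary for avoiding exposure.
\end{remark}

\section{Extension to Fully Encrypted Consensus}\label{sec:enc}
When every iteration is encrypted, Eve never sees a legitimate state, and each iteration brings a fresh set of unknown weights. Nevertheless, the bound changes by only one node.

\begin{theorem}\label{thm:enc}
Consider the fully encrypted model with generic data. Let a single curious node $e$ be adjacent to all $h$ nodes of $H=G-e$.
\begin{enumerate}
\item If the $d$-core of $H$ has fewer than $\binom{d+1}2$ nodes, then iterations $0,\dots,2h$ and the consensus value expose every node.
\item If $H$ is complete and $h=\binom{d+1}2$, then no finite number of iterations, together with the consensus value, exposes any node.
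\end{enumerate}
\end{theorem}

\pf Put $z_i[k]=x_i[k]-x_e[k]$ and $c_i[k]=w_{ie}[k]$. We omit $k$ and mark iteration $k+1$ with a superscript $+$. By (\ref{eq:update}),
\begin{equation}\label{eq:z}
z_i^+=z_i-(L_wz)_i-c_iz_i-\Delta,\qquad\Delta=\sum_jc_jz_j.
\end{equation}

\emph{Linearization.} Consider a first-order variation that preserves Eve's view up to iteration $m$. It fixes her states and the vectors $c_iz_i$, since she can compute them. It fixes the replies, so it changes $x_i[k]$ by $s_i[k]z_i[k]$ for some scalars $s_i[k]$. Differentiating (\ref{eq:update}) and the conserved average gives
\begin{align}
s^+z^+-sz+L_w(sz)&\in\mathcal R(z)&&(0\le k<m),\label{eq:lin}\\
\textstyle\sum_is_iz_i&=0&&(0\le k\le m).\label{eq:force}
\end{align}
Conversely, every solution comes from such a variation: vary $a_{i\to e}$ by $-s_ia_{i\to e}$, and vary the weights of $H$ as (\ref{eq:lin}) prescribes. By Lemma~\ref{lem:jac}, node $i$ is exposed by this view if and only if all solutions have $s_i[0]=0$.

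Take the wedge product of $z_i$ with the $i$th row of (\ref{eq:lin}), and sum over $i$. Put $u=s+s^+$. Using (\ref{eq:sym}), (\ref{eq:edge}), and (\ref{eq:z}), and then (\ref{eq:force}) at $k+1$, we obtain
\begin{equation}\label{eq:torque}
\begin{aligned}
&\sum_{ij\in E}w_{ij}(u_i-u_j)\,z_i\wedge z_j=\Big(\sum_is_i^+z_i\Big)\wedge\Delta\\
&\qquad\qquad=\Big(\sum_is_i^+\big((L_wz)_i+c_iz_i\big)\Big)\wedge\Delta.
\end{aligned}
\end{equation}

\emph{Part 1).} Let $m=2h$. The case $h=1$ follows from (\ref{eq:force}), so let $h\ge2$. Write (\ref{eq:lin}) as an equation with right side $L_{\omega[k]}z[k]$. The linear system in $(s,\omega)$ then depends polynomially on $z[0]$, $w[k]$, and $c[k]$. It always has the solutions with $s=0$ and $L_{\omega[k]}z[k]=0$. As in Theorem~\ref{thm:all}, it suffices to find one parameter value at which every $\mathcal R(z[k])$ has its generic dimension and every solution has $s=0$.

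Keep $\zeta=z[0]$ generic. If the $d$-core has $h'>0$ nodes, then $d<h'<\binom{d+1}2$. Lemma~\ref{lem:forest} gives a forest $T$ in the core with independent bivectors $\zeta_i\wedge\zeta_j$. After deleting edges if necessary, it has exactly $h'-d<\binom d2$ edges, and so it splits the core into $d$ components. If the core is empty, take $T=\emptyset$. Regard $T$ as a spanning forest on $V$. Its bivectors span a proper subspace $W$ of $\Lambda^2\R^d$. Define $Y$ as in Lemma~\ref{lem:sat}.

Call $\{\mu,\nu\}\subseteq V\setminus Y$ a \emph{test pair} if $\mu$ and $\nu$ lie in different components of $T$. Every test pair satisfies
\begin{equation}\label{eq:notW}
\zeta_\mu\wedge\zeta_\nu\notin W.
\end{equation}
Otherwise Lemma~\ref{lem:sat} would make the forest $(T-Y)\cup\{\mu\nu\}$ independent modulo $W_Y$, although $W_Y$ and the bivectors of $T-Y$ already span $W$.

The set $V\setminus Y$ meets at least two components of $T$, because $|Y|\le d-2$, and $Y=\emptyset$ when the core is empty. So the test pairs form a connected graph on $V\setminus Y$. List the edges of a spanning tree of this graph, with repetitions, as $\{\mu_l,\nu_l\}$ for $0\le l<h$. In iterations $2l$ and $2l+1$, set
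\[
w=\tau^2\ \text{ on }T,\qquad c_{\mu_l}=c_{\nu_l}=\tau,
\]
and set all other weights to zero. As $\tau\to0$, every $z[k]$ tends to $\zeta$. So $\mathcal R(z[k])$ has the generic dimension for small $\tau$ and tends to $\mathcal R(\zeta)$.

Suppose that there are solutions with $s\ne0$ for arbitrarily small $\tau>0$. Normalize $(s[0],\dots,s[m])$ to unit length and pass to a convergent subsequence. Divide (\ref{eq:torque}) by $\tau^2$. The limit satisfies $\sum_is_i[k]\zeta_i=0$ for all $k$. In an iteration with test pair $\{\mu,\nu\}$, it also satisfies
\begin{gather}
(s^+-s)\zeta\in\mathcal R(\zeta),\label{eq:lim1}\\
\sum_{ij\in T}(u_i-u_j)\,\zeta_i\wedge\zeta_j=(s^+_\mu-s^+_\nu)\,\zeta_\mu\wedge\zeta_\nu.\label{eq:lim2}
\end{gather}
By (\ref{eq:lim1}) and the deletion argument of Theorem~\ref{thm:all}, $s^+-s$ vanishes outside the core. By (\ref{eq:notW}) and (\ref{eq:lim2}), $u$ is constant on the components of $T$, and $s^+_\mu=s^+_\nu$.

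It follows that $g=s[k+2]-s[k]=u[k+1]-u[k]$ vanishes outside the core and is constant on each of the $d$ components of $T$ in the core. It also satisfies $\sum_ig_i\zeta_i=0$. The $d$ component sums of $\zeta$ are linearly independent, so $g=0$. Thus $s[k]$ has period two. Each listed pair is used in two consecutive iterations, so every $s[k]$ is constant on $V\setminus Y$.

Finally, $\sum_is_i[k]\zeta_i=0$ is now a relation among $\sum_{i\notin Y}\zeta_i$ and the $\zeta_i$ with $i\in Y$. These are at most $d-1$ generic vectors, so $s[k]=0$ for all $k$. This contradicts the normalization.

\emph{Part 2).} Here $\mathcal R(z)$ has codimension $h$. We claim that, at each iteration, the map $s^+\mapsto s^+z^+$ modulo $\mathcal R(z)$ is generically injective, and hence bijective. Set all earlier weights to zero and take $c=0$. Let $w$ be the indicator of a forest $T$ with $\binom d2$ edges from Lemma~\ref{lem:forest}, which has $d$ components. If $s^+z^+\in\mathcal R(z)$, then
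\[
0=\sum_is_i^+z_i\wedge z_i^+=\sum_{ij\in T}(s_i^+-s_j^+)\,z_i\wedge z_j,
\]
so $s^+$ is constant on the components. Also $\sum_is_i^+z_i^+=0$. The component sums of $z^+$ equal those of $z$ and are independent, so $s^+=0$. This proves the claim.

Therefore every $s[0]$ satisfying (\ref{eq:force}) extends to a solution of (\ref{eq:lin}) for any $m$. Summing the rows of (\ref{eq:lin}) gives (\ref{eq:force}) at the later iterations. Since $h>d$, any given coordinate of $s[0]$ can be made nonzero.\done

\section{Numerical Example}\label{sec:ex}
Let $d=2$. Place Eve at the origin, adjacent to a legitimate triangle with
\[
x_1=(2,0),\quad x_2=(0,3),\quad x_3=(1,1),
\]
and secret initial weights $w_{12}=1$, $w_{13}=2$, $w_{23}=-1$. Each node has two legitimate neighbors.

From the replies, Eve learns that the states have the forms $(t_1,0)$, $(0,t_2)$, and $(t_3,t_3)$. In the initially encrypted model she also computes
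\[
y_1=(-2,5),\quad y_2=(1,2),\quad y_3=(4,-3).
\]
Conservation of the sum gives $t_1+t_3=3$ and $t_2+t_3=4$, which leaves all three lengths undetermined. The remaining equation of (\ref{eq:law}) is $5t_1-t_2-7t_3=0$. Together they give $(t_1,t_2,t_3)=(2,3,1)$.

\section{Discussions and Conclusions}\label{sec:concl}
With one weight per link, the one-neighbor guarantee of \cite{RGW} does not extend beyond scalar states. Against a common neighbor, the number of legitimate nodes needed grows quadratically with the dimension, and encrypting every iteration saves at most one node. These results do not contradict the scalar theorem of \cite{RGW}, and they do not apply when each coordinate has its own weights.

Some questions remain open. We have not treated quantization errors. The attack of Theorem~\ref{thm:threshold} is a linear solve, but Theorems~\ref{thm:all}--\ref{thm:enc} concern what the view determines and give no running time. For $d\ge3$ and $q>0$, our impossibility result needs the degree condition of Theorem~\ref{thm:threshold}. Finally, the unexposed nodes in Theorem~\ref{thm:plane} and in part 2) of Theorem~\ref{thm:enc} have infinitely many candidates, but we have not shown that these candidate sets are unbounded.

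\begin{thebibliography}{99}
\bibitem{Mo} Y. Mo and R. M. Murray, ``Privacy preserving average consensus,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 2, 2017.
\bibitem{Gupta} N. Gupta, J. Katz, and N. Chopra, ``Information-theoretic privacy in distributed average consensus,'' arXiv:1809.01794, 2018.
\bibitem{RGW} M. Ruan, H. Gao, and Y. Wang, ``Secure and privacy-preserving consensus,'' arXiv:1707.04491, 2017.
\bibitem{Wang} Y. Wang, ``Privacy-preserving average consensus via state decomposition,'' arXiv:1902.09576, 2019.
\bibitem{Pan} L. Pan \emph{et al.}, ``Vector-valued privacy-preserving average consensus,'' arXiv:2209.10786, 2022.
\bibitem{Zhang} C. Zhang, M. Ahmad, and Y. Wang, ``ADMM based privacy-preserving decentralized optimization,'' arXiv:1707.04338, 2017.
\bibitem{Mrini} A. El Mrini, E. Cyffers, and A. Bellet, ``Privacy attacks in decentralized learning,'' in \emph{Proc. ICML}, 2024.
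\bibitem{Yu} W. Yu, C. Ji, J. Bjerva, and Q. Li, ``When topology betrays privacy: Lattice-based reconstruction attacks on secure aggregation in decentralized federated learning,'' arXiv:2609.08476, 2026.
\bibitem{CW} H. Crapo and W. Whiteley, ``Statics of frameworks and motions of panel structures, a projective geometric introduction,'' \emph{Structural Topology}, no. 6, 1982.
\bibitem{Whiteley} W. Whiteley, ``Some matroids from discrete applied geometry,'' in \emph{Matroid Theory}, Contemp. Math., vol. 197, AMS, 1996.
\bibitem{ER} R. Ehrenborg and G.-C. Rota, ``Apolarity and canonical forms for homogeneous polynomials,'' \emph{European J. Combin.}, vol. 14, 1993.
\bibitem{Edmonds} J. Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}, Gordon and Breach, 1970.
\bibitem{BDGGZ} J. Brakensiek, M. Dhar, J. Gao, S. Gopi, and Z. Zhang, ``Rigidity matroids and linear algebraic matroids with applications to matrix completion and tensor codes,'' arXiv preprint, 2024.
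\end{thebibliography}

\end{document}
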